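# Energy-Parity MDPs with Growing Storage and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winning an energy-parity objective almost-surely in a finite MDP can require an unbounded energy store and infinite memory. We ask how fast these two resources must grow with the time $t$, and answer this for every finite MDP and every winning initial configuration.

If no constant store suffices, then there is an algebraic number $\rho\in[0,1)$ such that a non-decreasing unbounded capacity $f(t)$ suffices, up to an additive constant, if and only if $\sum_t\rho^{f(t)}$ converges.

For deterministic strategies without a clock, the required number of memory modes is either bounded or $\Theta(\log t)$. With a clock and randomisation it is bounded, or unbounded but arbitrarily slowly growing, or $\Theta(\log t)$. These cases can be distinguished in $\mathsf{NP}\cap\mathsf{coNP}$ and in pseudo-polynomial time. The logarithmic upper bounds also hold for simple stochastic games.

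## I. Introduction

**Context.** In a Markov decision process (MDP) with an energy-parity objective, every transition charges or drains a battery. The controller has to keep the charge non-negative while meeting an $\omega$-regular specification. We consider finite MDPs and require both conditions to hold with probability 1.

**Our Focus and Motivation.** Mayr, Schewe, Totzke and Wojtczak [1] exhibited a four-state MDP in which the controller wins with an infinite battery, but loses with every finite battery and with every finite memory. Of course, a controller only ever uses a finite amount of either resource in its first $t$ steps. So suppose that capacity and memory can be added while the system runs. *How fast do they have to be added?*

**Status Quo.** The almost-sure problem was introduced in [2]. It is in $\mathsf{NP}\cap\mathsf{coNP}$ for MDPs [1] and for simple stochastic games [3]. The winning strategies of [1], [3] track the exact energy level, which typically grows linearly, so they use storage and memory of order $t$.

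Finite memory has been recovered by changing the problem. It suffices for $\varepsilon$-optimal play [4], and when parity is replaced by positive mean-payoff in a second dimension [5]. For the original objective we know of no sublinear upper bound, no lower bound beyond "not finite", and no result on whether a clock (a step counter) can replace the infinite memory.

**Our contributions** are as follows.

*1)* We give an exact test for the growth of the store. If a winning configuration cannot be won with a constant store, then it has a critical base $\rho$, and a non-decreasing unbounded capacity $f$ suffices, up to an additive constant, iff $\sum_t\rho^{f(t)}<\infty$. For the MDP of [1] the base is $1/2$. There, capacity $\log_2t+2\log_2\log_2t$ suffices and capacity $\log_2t+\log_2\log_2t$ does not.

*2)* We determine the order of growth of the memory for every winning configuration of every finite MDP. Deterministic strategies without a clock need either finitely many or $\Theta(\log t)$ modes. Allowing a clock and randomisation creates exactly one further case, in which every unbounded rate suffices but no bounded one does. The MDP of [1] needs $\Theta(\log t)$ modes even with a clock and randomisation.

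*3)* We show that $O(\log t)$ storage suffices, and that $O(\log t)$ modes suffice, in every finite simple stochastic game.

*4)* For MDPs, we decide which case applies in $\mathsf{NP}\cap\mathsf{coNP}$, and we approximate $\rho$ in pseudo-polynomial time.

**Related work.** Three ideas come from [1]: storage objectives, the alternation between a risky strategy and a *bailout*, and buying a good priority for a unit of energy. Capping the energy counter at the price of superfluous bailouts appears in [5].

Memory growth has been studied for concurrent mean-payoff games [6], [7], and our memory measure follows [7]. Step counters in non-stochastic quantitative games are studied in [8].

For a fixed Markov chain with positive drift, the logarithmic size of the largest loss up to time $t$ is classical [9]. Our series test has the form of the Erdős–Révész test for the longest run of heads [10]. Its exponent comes from matrices familiar in risk-sensitive control [11]. The new difficulty is that the lower bound must hold for all strategies, while the upper bound must respect the parity condition.

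Labelling memory modes by extremal counter values is a technique from lower bounds for deterministic approximate counting [12], [13], where [13] combines it with a potential function. Those arguments concern worst-case inputs. Our controller may give up on unlikely inputs by bailing out, so we need probabilistic ones.

**Outline of the Paper.** Section II fixes notation and Section III states the results. Section IV defines the invariant that governs them. Section V constructs strategies, Sections VI and VII prove the matching lower bounds, and Section VIII gives the algorithm. Two facts on non-negative matrices are proved in the appendix.

## II. Notations

**Markov Decision Processes.** An MDP $\mathcal M=(V_C,V_P,E,\lambda)$ is a finite directed graph in which every state has a successor. Its states $V=V_C\uplus V_P$ are *controlled* or *probabilistic*, and $\lambda$ gives each probabilistic state a distribution with positive rational values on its outgoing edges. Every state has a priority in $\mathbb N$, and every edge $(u,v)$ has a cost $c(u,v)\in\mathbb Z$, which is added to the energy.

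Let $n=|V|$. Let $W\ge1$ bound the absolute costs, and let $p\in(0,1/2]$ be a lower bound on the values of $\lambda$.

For a run $q_0q_1\ldots$ put $S_t=\sum_{i<t}c(q_i,q_{i+1})$. A *configuration* is a pair of a state and an energy level. A run that starts in $(q_0,k)$ is in $(q_t,k+S_t)$ at time $t$. It *loses $y$ from time $u$* if $S_u-S_t\ge y$ for some $t\ge u$.

**Strategies.** A strategy keeps a *mode* $m_t\in\mathbb N$, with $m_0=0$. It chooses edges depending on $(t,q_t,m_t)$. It chooses $m_{t+1}$ depending on $t$, $m_t$ and the edge just taken. Both choices may be randomised. Every history-dependent strategy has this form, and the clock $t$ is available for free.

A strategy is *plain* if it is deterministic and ignores $t$. Histories include the modes. A history is *possible* if it has positive probability.

**Objectives.** $\mathsf{EN}(k)$ is the set of runs with $k+S_t\ge0$ for all $t$. $\mathsf{PAR}$ is the set of runs whose least infinitely recurring priority is even. A strategy *wins* from $(q,k)$ if it satisfies $\mathsf{EN}(k)\cap\mathsf{PAR}$ almost-surely from $q$, and then $(q,k)$ is *winning*.

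**End-Components.** An *end-component* is a strongly connected subgraph with at least one edge that contains all outgoing edges of its probabilistic states. The *limit* of a run is the subgraph of edges that it takes infinitely often. Under every strategy, the limit is almost-surely an end-component [14].

We also use that finite MDPs and finite simple stochastic games have optimal memoryless deterministic strategies for reachability and parity objectives [15].

## III. Parity Conditions under Growing Resources

A *growth function* is a non-decreasing unbounded function $\mathbb N\to\mathbb N$.

**Definition 1.** For $f:\mathbb N\to\mathbb N$, let $\mathsf{ST}(k,f)$ be the set of runs in $\mathsf{EN}(k)$ with $S_u-S_t\le f(u)$ for all $u\le t$. We say that $f$ *suffices* for $(q,k)$ if, for some constant $s$, some strategy satisfies $\mathsf{ST}(k,s+f)\cap\mathsf{PAR}$ almost-surely from $q$.

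The condition $\mathsf{ST}(k,f)$ says that a battery whose charge is cut down to $f(t)$ at each time $t$ never runs below zero. Constant functions $f$ give the storage objectives of [1].

**Definition 2.** Let $w:\mathbb N\to\mathbb N$ be non-decreasing. A strategy *uses memory $w$* if, almost-surely, $m_t\le w(t)$ for all but finitely many $t$. It *needs memory $\Omega(\log t)$* if every such $w$ is in $\Omega(\log t)$.

**Example 3.** Take controlled states $h,u,a,b$ and a probabilistic state $r$. State $b$ has priority 1, state $a$ has priority 2, and all other states have priority 3. The edges, labelled with their costs, are
$$h\xrightarrow{0}u,\quad u\xrightarrow{-1}r,\quad r\xrightarrow{0}u,\quad r\xrightarrow{0}a,\quad a\xrightarrow{0}h,\quad h\xrightarrow{0}b,\quad u\xrightarrow{0}b,\quad b\xrightarrow{+1}h .$$
Both edges from $r$ have probability $1/2$.

The controller must reach $a$ infinitely often, pays one unit per try, and may resort to $b$ only finitely often. A *gamble* is a detour from $h$ back to $h$, through states of priority 3, whose total cost is $+1$ with probability $2/3$ and $-1$ otherwise. Consider three ways of adding a source of energy at $h$:

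- (a) a loop of cost $+1$;
- (b) a gamble and a loop of cost $0$;
- (c) a gamble only.

No constant store $s$ suffices in any variant. After each visit to $u$, the next $s+1$ tries would all fail with probability $2^{-s-1}$, which forces a visit to $b$. Nevertheless, the three variants have different requirements, as the table below shows.

Section IV assigns to every winning configuration a *grade* in $\{\mathsf{fin},\mathsf{clk}\}\cup[0,1)$, where $\mathsf{fin}<\mathsf{clk}<0$. The grade determines the necessary and sufficient resources.

| Grade | Store | Memory, all strategies | Memory, plain strategies | Example 3 |
|---|---|---|---|---|
| $\mathsf{fin}$ | bounded | bounded | bounded | |
| $\mathsf{clk}$ | any growth function | bounded | $\Theta(\log t)$ | (a) |
| $0$ | any growth function | any growth function | $\Theta(\log t)$ | (b) |
| $\rho>0$ | $\sum_t\rho^{f(t)}<\infty$ | $\Theta(\log t)$ | $\Theta(\log t)$ | (c), with $\rho=1/2$ |

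In the next two theorems, $(q,k)$ is a winning configuration of grade $g$ in a finite MDP. All hidden constants may depend on the MDP and on $(q,k)$.

**Theorem 4 (Storage).**
1. *A constant function suffices for $(q,k)$ iff $g=\mathsf{fin}$.*
2. *If $g\le0$, then every growth function suffices.*
3. *If $g=\rho>0$, then a growth function $f$ suffices iff $\sum_t\rho^{f(t)}<\infty$.*

**Theorem 5 (Memory).**
1. *If $g=\mathsf{fin}$, then a plain strategy with finitely many modes wins. Otherwise every winning plain strategy needs memory $\Omega(\log t)$.*
2. *If $g\le\mathsf{clk}$, then a strategy with finitely many modes wins. Otherwise, under every winning strategy, the modes are unbounded with positive probability.*
3. *If $g\le0$, then for every growth function $w$ some winning strategy uses memory $w$. Otherwise every winning strategy needs memory $\Omega(\log t)$.*

The logarithmic lower bounds are matched even in *simple stochastic games*. There, some states belong to an opponent, and all almost-sure requirements must hold against every strategy of the opponent.

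**Theorem 6.** *For every winning configuration of a finite simple stochastic game, some $f\in O(\log t)$ suffices, and some winning plain strategy uses memory $O(\log t)$.*

**Theorem 7.** *Whether a configuration of a finite MDP is winning with grade $\mathsf{fin}$, with grade $\mathsf{clk}$, with grade $0$, or with a positive grade can be decided in $\mathsf{NP}\cap\mathsf{coNP}$ and in pseudo-polynomial time. A positive grade is algebraic. It can be approximated within $2^{-m}$ in time polynomial in $m$, $W$ and the size of the input.*

## IV. Grades

We first grade end-components, according to how safely one can wait and recharge in them.

**Definition 8.** A *chain* is an end-component $D$ in which every controlled state has exactly one outgoing edge. Giving these edges probability 1 turns $D$ into an irreducible Markov chain. We call $D$ *positive* if its mean-payoff is positive, and *lossless* if it has no cycle of negative cost.

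For $z\in(0,1]$, let $P_D(z)$ be the matrix with entries $\lambda(u,v)z^{c(u,v)}$ on the edges of $D$, and let $r_D(z)$ be its spectral radius. Put
$$\rho(D)=\inf\{z\in(0,1]\mid r_D(z)\le1\}.$$
For an end-component $C$, let $\rho(C)$ be the minimum of $\rho(D)$ over the chains $D\subseteq C$.

The next two lemmas are proved in the appendix. The first is standard.

**Lemma 9.** *Let $D$ be a chain.*
1. *If $D$ is lossless, then $\rho(D)=0$, and there is an integer-valued $\psi:D\to[-nW,0]$ with $c(u,v)+\psi(v)\ge\psi(u)$ on all edges. If $D$ is also positive, then one of these inequalities is strict. Otherwise $r_D\equiv1$.*
2. *If $D$ is not lossless, then $\rho(D)>0$ and $r_D(\rho(D))=1$. For $z<1$ we have $r_D(z)\ge1$ iff $z\le\rho(D)$. Moreover, $\rho(D)<1$ iff $D$ is positive.*
3. *If $r_D(z)\le1$, then a run of $D$ loses $y$ from a given time with probability $O(z^y)$.*

**Lemma 10.** *Let $C$ be an end-component and $z\in(0,1)$. All chains $D\subseteq C$ satisfy $r_D(z)\ge1$ iff there is $h:C\to(0,\infty)$ such that*

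- *$h(u)\le z^{c(u,v)}h(v)$ for all edges $(u,v)$ of $C$ with $u\in V_C$, and*
- *$h(u)\le\sum_v\lambda(u,v)z^{c(u,v)}h(v)$ for all probabilistic states $u$ of $C$.*

We call $\pi=\log_zh$ a *$z$-potential*. It makes $z^{S_t+\pi(q_t)}$ a submartingale under every strategy that stays in $C$.

**Lemma 11.** *Let $C$ be an end-component without a lossless chain. For every $y$ there is an $N$ with the following property. After every history ending in $C$, with probability at least $p^N$, the next $N$ steps take an edge outside $C$ or have total cost at most $-y$.*

*Proof.* View $C$ as a mean-payoff game in which an opponent owns the probabilistic states. Such games are positionally determined [16]. A positional strategy of the controller that secures mean-payoff at least 0 from some state would yield a lossless chain, namely any reachable bottom component. So the opponent has a positional strategy under which all cycles are negative. For large $N$, all paths of length $N$ that follow it cost at most $-y$. The random choices follow it for $N$ steps with probability at least $p^N$. ∎

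**Definition 12.** An end-component $C$ is *good* if its least priority is even and it contains a positive chain. Its *grade* is $\mathsf{clk}$ if it contains a chain that is both positive and lossless. Otherwise its grade is $\rho(C)\in[0,1)$.

Let $\mathit{Fin}$ be the set of configurations for which a constant function suffices. It is closed under increasing the energy.

**Definition 13.** Let $\ell:V\to\mathbb N\cup\{\infty\}$, and let $\mathcal C$ be a set of good end-components on whose states $\ell$ is finite. Call $(v,x)$ *safe* if $x\ge\ell(v)$, and call a path safe if all its configurations are. The pair $(\ell,\mathcal C)$ is a *witness* if the following hold.

- **(W1)** All successors of a safe probabilistic configuration are safe, and every safe controlled configuration has a safe successor.
- **(W2)** From every safe configuration there is a safe path to $\mathit{Fin}$, or there are safe paths that reach states of $\bigcup\mathcal C$ with arbitrarily high energy.

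The grade of a witness is the largest grade in $\mathcal C$, or $\mathsf{fin}$ if $\mathcal C$ is empty. The *grade of $(q,k)$* is the least grade of a witness in which $(q,k)$ is safe.

The next lemma shows that every winning configuration has a grade. For a strategy $\sigma$ that wins from $(q,k)$, let $\mathcal C_\sigma$ contain those end-components $C$ for which, with positive probability, the run has limit $C$, has unbounded energy, and visits $\mathit{Fin}$ only finitely often.

**Lemma 14.** *There is a witness $(\ell,\mathcal C_\sigma)$ in which $(q,k)$ is safe. In particular, if $(q,k)$ has grade $g\ne\mathsf{fin}$, then some $C\in\mathcal C_\sigma$ has grade at least $g$.*

*Proof.* We first show that each $C\in\mathcal C_\sigma$ is good. Its least priority is even because $\sigma$ wins. Suppose that it has no positive chain. Then its optimal mean-payoff is at most 0, and the optimality equations [17] give a bias function $b$ such that $S_t+b(q_t)$ is a supermartingale as long as the run stays in $C$. This supermartingale is bounded below, so it converges almost-surely. This contradicts unbounded energy.

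Let $\ell(v)$ be the least energy at the end of a possible history that ends in $v$, or $\infty$ if there is no such history. Extending a history that attains this minimum by one step shows (W1).

For (W2), consider first the runs with bounded energy. Almost-surely, the transitions between configurations that such a run takes infinitely often form a finite end-component with even least priority. Playing uniformly at random inside it shows that its configurations are in $\mathit{Fin}$. Hence almost every run either visits $\mathit{Fin}$ infinitely often, or has unbounded energy and a limit in $\mathcal C_\sigma$.

Almost all runs are safe. So the continuations of a history that attains $\ell(v)$ establish (W2) for $(v,\ell(v))$, and thus for all higher energy levels. ∎

**Remark 15.** In Example 3, let $\ell$ be 1 inside the gamble and 0 elsewhere, and let $C$ be the MDP without $b$. Then $(\ell,\{C\})$ is a witness, and $C$ contains every good end-component. For the gamble $D$, the equation $r_D(z)=1$ is equivalent to $\frac23z+\frac13z^{-1}=1$, so $\rho(D)=1/2$. This gives the grades in the table.

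In the counterexample of [1, Sec. IV], the only good end-component is a chain with the same equation. Its configurations therefore have grade $1/2$.

For coBüchi objectives (priorities 1 and 2), the grades $\mathsf{clk}$ and $0$ do not occur. With enough energy, the states of a lossless chain in a good end-component are then in $\mathit{Fin}$, so such components can be dropped from a witness.

## V. Upper Bounds

Our strategies keep a *counter* $x_t$ with $x_0\le k$ and $x_{t+1}\le x_t+c(q_t,q_{t+1})$. The counter is *capped at $H$* if it is updated to $\min\{H,\,x_t+c(q_t,q_{t+1})\}$. If $0\le x_t\le f(t)$ holds throughout, then the run is in $\mathsf{ST}(k,f)$, because $S_u-S_t\le x_u-x_t$.

From $\mathit{Fin}$ one can win with a counter that has a constant cap. This is a parity objective on a finite MDP, so a plain strategy with finitely many modes achieves it.

Fix a witness $(\ell,\mathcal C)$ in which $(q,k)$ is safe, and let $L$ be the largest finite value of $\ell$. In each $C\in\mathcal C$, fix a chain $D_C$ with $\rho(D_C)=\rho(C)$ and a positive chain $D_C^+$. If $C$ has positive grade or grade $\mathsf{clk}$, we choose $D_C=D_C^+$. This is possible by Lemma 9.

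**Lemma 16 (Bailout).** *For every large $H$ there is a plain strategy whose only memory is a counter capped at $H$, with the following property. From every safe pair of a state and a counter value, it visits only safe pairs. Almost-surely it reaches either $\mathit{Fin}$ or a pair $(v,H)$ with $v$ in some $D_C^+$.*

*Proof.* By (W1), for $H\ge L$ the safe pairs with counter at most $H$ form a finite MDP. It is enough to show that the target is reachable from each of them.

For each $v$ with $\ell(v)<\infty$, use (W2) to fix a safe path from $(v,\ell(v))$ that ends in $\mathit{Fin}$, or ends in some $C\in\mathcal C$ with energy at least $L+2nW$. Let $H$ exceed all energy levels on these paths. Along such a path, the capped counter started from any $x\ge\ell(v)$ is at least the energy of the path.

If the path ends in $C$, continue within $C$ along a shortest path to a simple positive cycle of $D_C^+$. Repeat this cycle until the counter equals $H$. The counter stays at least $L$ meanwhile. ∎

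In particular, a configuration of grade $\mathsf{fin}$ is in $\mathit{Fin}$. Conversely, a strategy $\sigma$ that wins with a constant store never leaves $\mathit{Fin}$, so $\mathcal C_\sigma=\emptyset$. Hence
$$(q,k)\in\mathit{Fin}\iff(q,k)\text{ has grade }\mathsf{fin}.\tag{1}$$

For the other grades we use the following scheme. Start the bailout with counter $\min\{k,H\}$. If it reaches $\mathit{Fin}$, win from there. If it reaches $(v,H)$ with $v\in D_C^+$, start an *attempt*, which stays in $C$. An attempt may *abort* with counter at least $L$, and then the bailout resumes. The scheme wins provided that

- every attempt aborts with conditional probability at most $1/2$, and
- an attempt that never aborts almost-surely visits the least priority of $C$ infinitely often.

**Lemma 17.** *Let $\rho\in[0,1)$ be at least the grade of the witness, and let $f$ be a growth function with $\sum_t\rho^{f(t)}<\infty$. Then $f$ suffices for $(q,k)$, by a strategy that uses memory $O(f^2)$.*

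*Proof.* To *move* to a set of states means to play a memoryless deterministic strategy that stays in $C$ and reaches the set almost-surely. The duration of a move has an exponential tail.

An attempt consists of stages $j=0,1,\ldots$. Stage $j$ starts with both the counter and its cap equal to $H+j$. It has three parts.

- (a) Move to a state with the least priority of $C$, and then move to $D_C$.
- (b) Stay in $D_C$ until the current time $t$ satisfies $f(t)>j$.
- (c) Raise the cap by one, move to $D_C^+$ and stay there. The stage ends when the counter reaches the new cap.

The attempt aborts as soon as the counter is below $L+W$. Unless it aborts, every stage ends almost-surely, so the least priority of $C$ is seen infinitely often. At time $t$ we have $j\le f(t)$, and the cap is at most $H+f(t)$. This gives the storage bound. Numbering the modes in order of $j$ gives the memory bound.

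It remains to bound the probability of aborting. Let $\nu_j=|\{t\mid f(t)=j\}|$. Part (b) of stage $j$ has at most $\nu_j$ steps. Put $y=H+j-L-W$ and suppose that stage $j$ aborts. Let $u$ be the last time in this stage, not after the end of (b), at which the counter equals $H+j$. The cap has no effect between $u$ and the abort, so the run loses $y$ from time $u$.

*Case $\rho(C)>0$.* Then $D_C=D_C^+$, so parts (b) and (c) form a single stay in $D_C$. If $u$ lies in (a), then the moves take at least $y/(2W)$ steps, or the stay loses $y/2$ from its start. Otherwise $u$ is one of at most $\nu_j+1$ times in (b). By Lemma 9(3), each of these contributes probability $O(\rho^y)$.

*Case $\rho(C)=0$.* Then $D_C$ is lossless, so part (b) loses at most $nW$. Hence the moves take at least $(y-nW)/(2W)$ steps in total, or the stay in $D_C^+$ loses $(y-nW)/2$ from its start.

In both cases there are constants $K$ and $\beta<1$, independent of $H$ and $j$, such that stage $j$ aborts with probability at most $K\beta^y+K(\nu_j+1)\rho^y$. Since $\sum_j\nu_j\rho^j=\sum_t\rho^{f(t)}<\infty$, the sum of these bounds over $j$ is at most $1/2$ for large $H$. ∎

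In particular, every configuration that is safe in some witness is winning.

**Lemma 18.** *If the witness has grade $\mathsf{clk}$, then a strategy with finitely many modes wins from $(q,k)$.*

*Proof.* Each $D_C$ is positive and lossless. Take $\psi$ from Lemma 9(1), and call an edge *strict* if its inequality is strict. Inside $D_C$, the *adjusted energy* $k+S_t+\psi(q_t)$ never decreases, and it grows by at least 1 on every strict edge.

Divide time into fixed epochs $j=j_0,j_0+1,\ldots$. Epoch $j$ consists of $(j+n)W$ blocks followed by $j$ further steps. We make the blocks so long that, in each $D_C$, with probability at least $1/2$ every block of the epoch contains a strict edge.

An attempt drops the counter and waits in $D_C$ for the next epoch. In each epoch it stays in $D_C$ during the blocks, and uses two bits to check whether every block contained a strict edge. If so, it spends the last $j$ steps on a *trip*: it moves to the least priority of $C$ and then back to $D_C$. Otherwise it remains in $D_C$. If a trip is unfinished at the end of the epoch, the attempt aborts and sets the counter to $L$.

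Outside trips, the adjusted energy is at least $H-nW$. This holds initially, and it implies that a trip in epoch $j$ starts with energy at least $H+jW$. The energy is then at least $H$ throughout the trip, which restores the invariant. So for large $H$ the energy never falls below $L$ during an attempt.

A trip takes more than $j$ steps with probability exponentially small in $j$. For large $j_0$, an attempt thus aborts with probability at most $1/2$. If it never aborts, it almost-surely makes infinitely many trips. ∎

For games we rely on the following consequence of [3, Lemmas 7, 8 and 11]. Let $R$ be the set of states that occur in winning configurations. There are constants $K$ and $\beta\in(0,1)$, and from each state of $R$ a plain *gain strategy* with finitely many modes, such that against every opponent:

- the run stays in $R$ and satisfies $\mathsf{PAR}$ almost-surely, and
- after every history, the probability of losing $y$ from that time is at most $K\beta^y$.

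*Proof of Theorem 6.* Choose $L$ such that $(v,L)$ is winning for all $v\in R$, and let $H$ be large. From a winning configuration, the controller can stay among winning configurations and almost-surely either satisfy $\mathsf{PAR}$ or reach energy at least $H$. Indeed, any winning strategy does so. This is a parity objective on the finite game of configurations with energy below $H$. So it is achieved by a plain strategy with finitely many modes, which we use as the bailout.

When the counter reaches $H$, an attempt plays a gain strategy. It aborts when the counter is below $L+W$. As before, it is enough that each attempt aborts with probability at most $1/2$.

For the storage bound, cap the counter at $H+f(t)$, where $f(t)=\lceil2\log_{1/\beta}(t+1)\rceil$. An abort requires losing $H-L-W$ from the start of the attempt, or losing $H+f(u)-L-W$ from some later time $u$. This has probability at most
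$$K\beta^{H-L-W}\Big(1+\sum_{u\ge0}(u+1)^{-2}\Big),$$
which is at most $1/2$ for large $H$.

For the memory bound, use the caps $H_j=2^jH$, starting with $j=0$. The attempt becomes *armed* whenever the counter equals the cap. If it is armed and the counter falls to $H_j/2$ or below, then *alarm $j$* occurs: the cap is doubled and the attempt is disarmed. This strategy is plain.

An abort can only happen while the attempt is disarmed. It requires losing $H_j/2-2W-L$ from the time of the latest alarm $j$. For large $H$, the probabilities of these events sum to at most $1/2$.

Alarm $j$ requires losing $H_j/2$ from some time in the attempt. So it occurs within the first $\beta^{-H_j/4}$ steps of the attempt with probability $O(\beta^{H_j/4})$. By the Borel–Cantelli lemma, almost-surely the cap is at most $8\log_{1/\beta}t$ for all large $t$. There are $O(H_j)$ modes with cap at most $H_j$, so the strategy uses memory $O(\log t)$. ∎

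## VI. Lower Bounds on Storage

We show that, inside $C$, no strategy can push the rate of losses of size $y$ below a constant multiple of $\rho(C)^y$. An exact series test needs this estimate without any polynomial factor in $y$.

**Lemma 19.** *Let $C$ be an end-component with $\rho=\rho(C)\in(0,1)$. There is $\delta>0$ such that the following holds for all large $y$ and all $T\ge\rho^{-y/2}$. Under every strategy that stays in $C$, and from every state of $C$,*
$$\Pr(S_u-S_t>y\text{ for some }u\le t\le T)\ \ge\ \delta\min\{1,T\rho^y\}.$$

*Proof.* By Lemmas 9 and 10, $C$ has a $\rho$-potential $\pi$. Put $X_i=S_{iN}+\pi(q_{iN})$. By Lemma 11, we can choose $N$ such that $X_{i+1}\le X_i-1$ has conditional probability at least $p^N$. Define
$$Z_0=1,\qquad Z_{i+1}=\max\{1,\ Z_i\,\rho^{X_{i+1}-X_i}\}.$$
With $a=1/\rho$, we have $\log_aZ_i=\max_{i'\le i}X_{i'}-X_i$.

Write $\mathbb E_i$ for expectation given the history up to time $iN$. Then $\mathbb E_iZ_{i+1}\ge Z_i$, and $Z_{i+1}\ge aZ_i$ has conditional probability at least $p^N$. Also, $Z_{i+1}\le KZ_i$ for a constant $K$.

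Let $\chi$ be differentiable, convex and non-decreasing on $[1,\infty)$. Comparing $\chi$ with its tangent at $Z_i$ gives
$$\mathbb E_i\chi(Z_{i+1})-\chi(Z_i)\ \ge\ p^N\big(\chi(aZ_i)-\chi(Z_i)-\chi'(Z_i)(a-1)Z_i\big).$$
For $\chi(x)=x-\ln x$, the bracket equals $a-1-\ln a>0$. For $\chi(x)=x^{1+\eta}$ with $\eta>0$, it is at least $\eta(a\ln a-a+1)Z_i^{1+\eta}$, because $a^\eta\ge1+\eta\ln a$. So there is $\gamma>0$, independent of $\eta$, such that both
$$Z_i-\ln Z_i-\gamma i\qquad\text{and}\qquad Z_i^{1+\eta}(1+\gamma\eta)^{-i}$$
are submartingales.

Let $b=a^{y+\max\pi-\min\pi}$, and let $\tau$ be the first $i$ with $Z_i>b$. Put $m=\lfloor T/(2N)\rfloor$. The event $\tau\le2m$ implies the event in the lemma. Let $P$ be its probability. We may assume $P\le1/2$.

Optional stopping for the first submartingale gives
$$\gamma m/2\ \le\ \mathbb E\,Z_{\min\{\tau,m\}}\ \le\ Kb\Pr(\tau\le m)+\mathbb E[Z_m;\ \tau>m].$$
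Now take $\eta=1/\ln(Kb)$, so that $x\le x^{1+\eta}\le3x$ on $[1,Kb]$. Optional stopping for the second submartingale, between $m$ and $\min\{\tau,2m\}$, gives
$$\mathbb E[Z_m;\ \tau>m]\ \le\ 3Kb\big(\Pr(m<\tau\le2m)+(1+\gamma\eta)^{-m}\big).$$
Together,
$$\gamma m/2\ \le\ 3KbP+3Kb(1+\gamma\eta)^{-m}.$$
Both $1/\eta$ and $\ln b$ are $O(y)$, whereas $m$ is at least exponential in $y$. So the last term tends to 0 as $y$ grows. For large $y$ we obtain $P\ge\gamma m/(12Kb)$, which is at least a constant times $T\rho^y$. ∎

*Proof of Theorem 4.* Part (1) is equivalence (1). Part (2) and the "if" direction of part (3) follow from Lemma 17.

For the converse, let $g=\rho>0$ and $\sum_t\rho^{f(t)}=\infty$. Suppose that $\sigma$ satisfies $\mathsf{ST}(k,s+f)\cap\mathsf{PAR}$ almost-surely. By Lemma 14, some $C\in\mathcal C_\sigma$ has $z=\rho(C)\in[\rho,1)$. For some $t_0$, with positive probability the run takes only edges of $C$ from time $t_0$ on.

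The interval $I_j=\{t\mid f(t)=j\}$ has $\nu_j$ points, and $\sum_j\nu_jz^j=\infty$. Call $j$ *long* if $\nu_j-1\ge z^{-(s+j)/2}$. The other indices contribute only a finite amount to this series. Hence the numbers
$$\alpha_j=\min\{1,(\nu_j-1)z^{s+j}\}$$
have an infinite sum over the long $j$.

Let $j$ be large and long, and take any history that is in $C$ at the start of $I_j$. Apply Lemma 19, with $y=s+j$, to a strategy that follows $\sigma$ until $\sigma$ would take an edge outside $C$, and stays in $C$ afterwards. It shows that $\sigma$ both stays in $C$ and respects the store during $I_j$ with probability at most $1-\delta\alpha_j$. Every tail of the product of these bounds is 0, a contradiction. ∎

## VII. Lower Bounds on Memory

Fix a strategy $\sigma$ that wins from a configuration $(q,k)$ of grade $g$. Let $\varphi_t(v,m)$ be the least energy at the end of a possible history of length $t$ that ends in state $v$ and mode $m$. We call $Y_t=\varphi_t(q_t,m_t)$ the *certified energy*. It is the energy that the controller can be sure of, given what it remembers.

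Two histories with the same length, final state and final mode have the same possible continuations. Therefore, almost-surely,
$$0\ \le\ Y_{t+1}\ \le\ Y_t+c(q_t,q_{t+1}).\tag{2}$$
Moreover, $Y_t$ takes at most $n(w+1)$ values on the event $m_t\le w$. Our two main lower bounds show that a process with so few values loses too much to the rounding in (2).

**Lemma 20.** *If $g>0$, then $\sigma$ needs memory $\Omega(\log t)$.*

*Proof.* Let $\sigma$ use memory $w$. By Lemma 14, some $C\in\mathcal C_\sigma$ has no lossless chain. Choose $t_0$ such that the following event $A$ has probability $\alpha>0$: from time $t_0$ on, only edges of $C$ are taken and $m_t\le w(t)$.

Take $N$ from Lemma 11 for $y=1$. Put $B=NW$, $\kappa=p^N/4$, and
$$X_i=Y_{t_0+iN},\qquad F_i(x)=\Pr(A\text{ and }X_i\le x).$$
By (2), $F_{i+1}(x+B)\ge F_i(x)$. We claim that there are $h_i\ge0$ with $\sum_ih_i\le2$ and
$$F_{i+1}(x-1)\ \ge\ 2\kappa F_i(x)-h_i\quad\text{for all }x.\tag{3}$$

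Let $M_i$ be the probability of $A$ given the history up to time $t_0+iN$. Put $\Delta_i=(\sqrt{M_{i+1}}-\sqrt{M_i})^2$ and $h_i=\mathbb E\Delta_i$. Since $(M_i)$ is a martingale in $[0,1]$,
$$\mathbb E_i\Delta_i=2\sqrt{M_i}\big(\sqrt{M_i}-\mathbb E_i\sqrt{M_{i+1}}\big)\le2\big(\sqrt{M_i}-\mathbb E_i\sqrt{M_{i+1}}\big).$$
Taking expectations and telescoping gives $\sum_ih_i\le2$.

Let $E_i$ be the event of Lemma 11 for the $N$ steps after time $t_0+iN$. Its conditional probability is at least $p^N$ wherever $M_i>0$. On $A\cap E_i$ we have $X_{i+1}\le X_i-1$. Using $M_{i+1}\ge M_i/2-\Delta_i$, we get
$$F_{i+1}(x-1)\ \ge\ \mathbb E[M_{i+1};\ E_i,\ X_i\le x]\ \ge\ \tfrac12p^NF_i(x)-h_i.$$
This proves (3).

Now fix a large $T$. Put $U=\lfloor\frac12\log_{1/\kappa}T\rfloor$ and $w'=n(w(t_0+TN)+1)$. For $i\le T$, consider the quantiles and the potential
$$Q_i(j)=\min\{x\mid F_i(x)\ge\alpha\kappa^j\}\quad(0\le j\le U),\qquad\Phi_i=\sum_{j=1}^UQ_i(j).$$
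We have $\Phi_i\ge0$, and $Q_{i+1}(j)\le Q_i(j)+B$ for all $j$.

Call $i$ *regular* if $h_i\le\alpha\kappa^U$. At most $2\sqrt T/\alpha$ indices are not regular. For regular $i$, inequality (3) gives
$$Q_{i+1}(j)\le Q_i(j-1)-1\qquad(1\le j\le U).$$
The sequence $Q_i(0)\ge\dots\ge Q_i(U)$ consists of values that $X_i$ takes on $A$, and there are at most $w'$ of those. So $Q_i(j-1)=Q_i(j)$ for all but at most $w'$ indices $j$, and each such quantile strictly decreases. Hence $\Phi_{i+1}-\Phi_i\le(B+1)w'-U$ for regular $i$.

Summing over $i<T$ yields
$$0\ \le\ \Phi_T\ \le\ U(k+t_0W)+T\big((B+1)w'-U\big)+2(B+1)U\sqrt T/\alpha.$$
Thus $(B+1)w'\ge(1-o(1))U$ as $T\to\infty$. Since $w$ is non-decreasing, $w\in\Omega(\log t)$. ∎

This argument fails for grade 0. There the controller can park some runs in a lossless chain while it spends its modes on others. The following abstraction allows for such parking.

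**Definition 21.** Fix $p\in(0,1)$ and an integer $B\ge1$. A *walk* is a process $(X_t)$ in $\mathbb Z\cup\{-\infty\}$, adapted to a refining sequence of countable partitions, with $X_0\le0$ and $X_{t+1}\le X_t+B$. Depending on the past, each step is either

- *idle*, and then $X_{t+1}\le X_t$, or
- *risky*, and then $X_{t+1}<X_t$ with conditional probability at least $p$.

The walk *escapes* when it becomes positive. It *dies*, or is *killed*, when it moves to the absorbing value $-\infty$. It is *live* until one of these happens. It has *width $w$* if there are fixed sets $G_t$ of at most $w$ non-positive integers such that, almost-surely, $X_t\in G_t$ whenever the walk is live at time $t$.

Killing a walk preserves these properties. So does restarting it after a history, shifted by a constant that keeps its initial value non-positive.

**Lemma 22.** *For every $w$ there is $\varepsilon_w>0$, depending only on $w$, $p$ and $B$, such that every walk of width $w$ escapes with probability at most $1-\varepsilon_w$.*

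*Proof.* A walk of width 0 is dead from the start, so we can take $\varepsilon_0=1/2$. Let $w\ge1$ and $\varepsilon=\varepsilon_{w-1}$.

We freeze the walk when it escapes. It is enough to bound the probability of escaping within an arbitrary finite horizon. So we kill all live runs at that horizon, and assume that $G_t=\emptyset$ from then on.

Let $t_j$ be the first time $t$ with $G_t\subseteq(-\infty,-j]$. These times are non-decreasing in $j$. For large $j$, they equal the first time at which $G_t$ is empty.

Before time $t_j$, each $G_t$ has a point above $-j$, and thus at most $w-1$ points in $(-\infty,-j]$. Apply the induction hypothesis to $X+j$, killed at time $t_j$ unless it has become positive. This gives:

> $(*)$ If $X_t\le-j$ at a time $t\le t_j$, then with conditional probability at least $\varepsilon$ the walk is at most $-j$ throughout $[t,t_j]$.

Choose $J\ge B$ with $\sum_{j\ge J}(1-\varepsilon)^{\lfloor j/B\rfloor}\le\varepsilon/2$. Let $a$ be the probability that the walk has not escaped by time $t_J$.

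With probability at least $p^J$, those of the first $J$ risky steps that occur all go down. The walk then reaches $-J$ or below before it ever rises, or it never rises. By $(*)$,
$$a\ge p^J\varepsilon.$$

For $j\ge J$, let $e_j$ and $d_j$ be the probabilities of escaping and of dying in the interval $(t_j,t_{j+1}]$. We claim that
$$e_j\ \le\ \frac{d_j}{p\varepsilon}+\frac a\varepsilon(1-\varepsilon)^{\lfloor j/B\rfloor}.\tag{4}$$
Assume $t_j<t_{j+1}$, as otherwise $e_j=0$. Let $r$ be the last time in $[t_j,t_{j+1})$ at which $G_r$ has no point below $-j$. If there is no such time, let $r=t_j$. The runs that are live at time $t_j$ have probability at most $a$, and their value at that time is at most $-j$. We split them into two classes.

*Runs with a risky step at a time in $[t_j,r)$.* The first such step starts at a value at most $-j$. It leads below $-j$ with probability at least $p$. By $(*)$ for $j+1$, with probability at least $\varepsilon$ the walk is then still below $-j$ at time $r$. By the choice of $r$, it is then dead. So this class has probability at most $d_j/(p\varepsilon)$.

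*The remaining runs.* These satisfy $X_r\le-j$. Call a maximal subinterval of $(r,t_{j+1}]$ on which $X\ge-j$ an *excursion*. Every excursion starts at a value at most $-j+B$. To escape, it must therefore exceed its own running maximum at least $\lfloor j/B\rfloor$ times.

For $r<t<t_{j+1}$, the set $G_t$ has a point below $-j$, and thus at most $w-1$ points in $[-j,0]$. So the walk has width $w-1$ if we kill it when it leaves the excursion or is still live at time $t_{j+1}$. By the induction hypothesis, applied at each new maximum, that maximum is exceeded with conditional probability at most $1-\varepsilon$. Each excursion thus escapes with conditional probability at most $(1-\varepsilon)^{\lfloor j/B\rfloor}$.

Whenever an excursion ends by falling below $-j$, by $(*)$ no further excursion follows with probability at least $\varepsilon$. So the expected number of excursions in this class is at most $a/\varepsilon$. This proves (4).

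Let $d$ be the probability of never escaping, so that $\sum_jd_j\le d$. Summing (4) gives
$$a-d=\sum_{j\ge J}e_j\ \le\ \frac d{p\varepsilon}+\frac a2.$$
Hence $d\ge ap\varepsilon/4\ge p^{J+1}\varepsilon^2/4$, and we take this last number as $\varepsilon_w$. ∎

**Lemma 23.** *If $g\ge0$, then the modes of $\sigma$ are unbounded with positive probability.*

*Proof.* By Lemma 14, some $C\in\mathcal C_\sigma$ has no chain that is both positive and lossless. By Lemma 9, all its chains satisfy $r_D(z)\ge1$ for small $z$. Let $\pi$ be a $z$-potential, and put
$$c'(u,v)=c(u,v)+\pi(v)-\pi(u).$$
Call a state of $C$ *risky* if it is probabilistic and has an outgoing edge with $c'<0$. By Lemma 10, every edge of $C$ with $c'>0$ starts in a risky state. Such an edge exists, since some runs with limit $C$ have unbounded energy.

Let $X_t=Y_t+\pi(q_t)$ while the run is in $C$. Its values are bounded below and lie in the discrete set $\mathbb Z+\pi(C)$. By (2), a step in $C$ from a non-risky state does not increase $X$. A step from a risky state decreases $X$ with probability at least $p$.

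Almost all runs with limit $C$ satisfy $X_t\to\infty$. To see this, suppose that $x=\liminf_tX_t$ is finite. Then $X$ equals $x$ infinitely often and is eventually never smaller. From then on, whenever $X$ equals $x$, it keeps this value until the next risky state. So risky states are visited with value $x$ infinitely often. But then, almost-surely, $X$ falls below $x$ infinitely often.

Now suppose that the modes are almost-surely bounded. Then, for some $t_0$ and $w$, the following event $A$ has positive probability: $X_t\to\infty$, and from time $t_0$ on only edges of $C$ are taken and $m_t\le w$. By Lévy's zero-one law, there are possible histories, longer than $t_0$, given which $A$ has probability arbitrarily close to 1.

Restart $X$ after such a history. Kill it when an edge outside $C$ is taken or the mode exceeds $w$. Number the points of $\mathbb Z+\pi(C)$ by consecutive integers, giving the starting value the number 0. The result is a walk of width $n(w+1)$, for a bound $B$ that does not depend on the history. It escapes on $A$, which contradicts Lemma 22. ∎

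**Lemma 24.** *If $g\ne\mathsf{fin}$ and $\sigma$ is plain, then $\sigma$ needs memory $\Omega(\log t)$.*

*Proof.* The pairs $(q_t,m_t)$ form a time-homogeneous Markov chain whose non-zero transition probabilities are at least $p$. Call a pair *closed* if only finitely many pairs are reachable from it.

Once a possible history has reached a closed pair, no negative cycle of pairs is reachable, because $\sigma$ wins. All later losses are then bounded by a constant, so all later configurations are in $\mathit{Fin}$.

Suppose that $\sigma$ uses memory $w$, and that $w(T)\le\ln T/(2n\ln(1/p))$ for infinitely many $T$. Put $w'=n(w(T)+1)$. From a pair that is not closed, a mode above $w(T)$ is reached within $w'$ steps with probability at least $p^{w'}$. Hence, for every $t_0$, the probability of never reaching a closed pair while $m_t\le w(t)$ for all $t\ge t_0$ is at most
$$(1-p^{w'})^{\lfloor(T-t_0)/w'\rfloor}.$$
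This tends to 0 along the chosen $T$, since $p^{w'}\ge p^n/\sqrt T$. So a closed pair is reached almost-surely, and $\mathcal C_\sigma=\emptyset$. This contradicts Lemma 14. ∎

*Proof of Theorem 5.* The lower bounds in parts (1), (2) and (3) are Lemmas 24, 23 and 20, respectively. The upper bounds follow from equivalence (1), from Lemma 18, and from Lemma 17 with $\rho=0$ and $f=\lfloor w^{1/3}\rfloor$. ∎

## VIII. Computing the Grade

We use that the following problems are in $\mathsf{NP}\cap\mathsf{coNP}$ and solvable in pseudo-polynomial time:

- almost-sure parity with a constant store in an MDP, where the least sufficient initial energy is $O(nW)$ if it exists [1, Thm. 8], [2];
- almost-sure positive mean-payoff with a constant store in an MDP [1, Thm. 9];
- two-player mean-payoff games [18].

Let $\Gamma$ be one of the following sets of grades: $\{\mathsf{fin}\}$, $\{\mathsf{fin},\mathsf{clk}\}$, the grades at most $0$, all grades, or the grades below a rational $z\in(0,1)$. For $R\subseteq V$, let $\mathcal C(R)$ be the set of good end-components with all states in $R$ and grade in $\Gamma$.

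**Lemma 25.** *The states of $\bigcup\mathcal C(R)$ can be computed in time polynomial in $W$ and the size of the input, including $z$. For the first four choices of $\Gamma$, they can also be computed in polynomial time with an oracle in $\mathsf{NP}\cap\mathsf{coNP}$.*

*Proof.* Enlarging a good end-component without changing its least priority keeps it good and cannot raise its grade. So, for each even $i$, it is enough to consider the maximal end-components $C$ on the states of $R$ with priority at least $i$, and to test those that contain priority $i$.

Whether $C$ has a positive chain is decided by computing its optimal mean-payoff with a linear program [17]. It has a lossless chain iff the game in the proof of Lemma 11 has a state of non-negative value.

If it has no lossless chain, then by Lemma 9, $\rho(C)\ge z$ iff the inequalities of Lemma 10 have a solution with $h\ge1$. This is a linear program whose size is polynomial in $W$ and the size of the input.

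Finally, $C$ has a positive lossless chain iff positive mean-payoff with a constant store can be achieved almost-surely in $C$ from some configuration. One direction is immediate. For the other, let $\mu(v)$ be the least energy with which such a strategy visits $v$. Call an edge between visited states *admissible* if $\mu(u)+c(u,v)\ge\mu(v)$, and *strict* if this inequality is strict.

All edges of visited probabilistic states are admissible. Since the energy almost-surely grows without bound, every visited state has an admissible path that ends with a strict edge. Let each visited controlled state take the first edge of a shortest such path. Every bottom component of the resulting graph is a positive lossless chain. ∎

**Definition 26.** The MDP $\mathcal M_R$ arises from $\mathcal M$ by two changes. First, all states outside $R$ become sinks of odd priority. Second, just before entering a state $v$ of $\bigcup\mathcal C(R)$, the controller may *buy* a visit to a new state of priority 0 for one unit of energy. This choice is made in a new controlled state with the priority of $v$.

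Let $\ell_R(v)$ be the least energy with which $v$ can be won in $\mathcal M_R$ using a constant store, or $\infty$ if there is none.

The purchase gadget is a variant of the one that [1, Sec. VII] uses for the limit-sure problem.

*Proof of Theorem 7.* Start with $R=V$, and replace $R$ by $\{v\in R\mid\ell_R(v)<\infty\}$ until it no longer changes. We claim that, at this fixed point, $(q,k)$ is winning with grade in $\Gamma$ iff $k\ge\ell_R(q)$.

($\Rightarrow$) Let $(\ell,\mathcal C)$ be a witness with grade in $\Gamma$. Suppose that the current $R$ contains all states with finite $\ell$ and all states that occur in $\mathit{Fin}$. Then $\mathcal C\subseteq\mathcal C(R)$.

In $\mathcal M_R$, play the bailout of Lemma 16 with $H>L$, starting with a counter below $H$. Buy a visit whenever the bailout is about to enter a target $(v,H)$, and continue from $(v,H-1)$. Almost-surely, this buys infinitely often, or it reaches $\mathit{Fin}$ and wins from there. So $\ell_R\le\ell$, and the supposition is preserved in the next round.

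($\Leftarrow$) We show that $(\ell_R,\mathcal C(R))$ is a witness. Condition (W1) holds because a winning strategy stays in its winning region, which is closed under increasing the energy.

For (W2), take a strategy that wins in $\mathcal M_R$ with a constant store from a given safe configuration. If its possible histories contain arbitrarily many purchases, then deleting the purchases gives safe paths that reach $\bigcup\mathcal C(R)$ with arbitrarily high energy. Otherwise, take a possible history with the largest number of purchases. After it the strategy never buys, so it wins in $\mathcal M$ with a constant store. Deleting the purchases gives a safe path to $\mathit{Fin}$. This proves the claim.

There are at most $n+1$ rounds, and $\mathsf{NP}\cap\mathsf{coNP}$ is closed under polynomial-time Turing reductions. With Lemma 25, this gives the bounds for the decision problems. Bisection on $z$ gives the approximation.

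A positive grade equals $\rho(D)$ for some chain $D$, so it is a root of $\det(I-P_D(z))$. This is a Laurent polynomial with rational coefficients. It is non-zero because $r_D<1$ on $(\rho(D),1)$. ∎

## IX. Conclusions and Future Work

One computable invariant determines how fast storage and memory must grow for almost-sure energy-parity objectives in finite MDPs. For storage the answer is an exact series test. For memory it is exact up to a constant factor in the number of modes, that is, up to an additive constant in the number of bits.

We have not determined the constant in $\Theta(\log t)$. Nor have we classified randomised strategies without a clock for the grades $\mathsf{clk}$ and $0$.

For simple stochastic games we proved only the logarithmic upper bounds. These are optimal in the worst case, since MDPs are a special case. Whether every such game admits a series test of the same form is open.

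## References

[1] R. Mayr, S. Schewe, P. Totzke, and D. Wojtczak, "MDPs with energy-parity objectives," in *LICS*, 2017. arXiv:1701.02546.

[2] K. Chatterjee and L. Doyen, "Energy and mean-payoff parity Markov decision processes," in *MFCS*, 2011.

[3] R. Mayr, S. Schewe, P. Totzke, and D. Wojtczak, "Simple stochastic games with almost-sure energy-parity objectives are in NP and coNP," in *FoSSaCS*, 2021. Lemma numbers refer to arXiv:2101.06989.

[4] M. Dantam and R. Mayr, "Approximating the value of energy-parity objectives in simple stochastic games," in *MFCS*, 2023. arXiv:2307.05762.

[5] M. Dantam and R. Mayr, "Finite-memory strategies for almost-sure energy-meanpayoff objectives in MDPs," in *ICALP*, 2024. arXiv:2404.14522.

[6] K. A. Hansen, R. Ibsen-Jensen, and M. Koucký, "The Big Match in small space," in *SAGT*, 2016. arXiv:1604.07634.

[7] K. A. Hansen, R. Ibsen-Jensen, and A. Neyman, "Stochastic games with limited public memory," arXiv:2505.02623, 2025.

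[8] S. Bose, R. Ibsen-Jensen, D. Purser, P. Totzke, and P. Vandenhove, "The power of counting steps in quantitative games," in *CONCUR*, 2024. arXiv:2406.17482.

[9] S. Karlin and A. Dembo, "Limit distributions of maximal segmental score among Markov-dependent partial sums," *Adv. Appl. Probab.*, vol. 24, 1992.

[10] P. Erdős and P. Révész, "On the length of the longest head-run," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai, vol. 16, 1977.

[11] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Science*, vol. 18, 1972.

[12] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, "The white-box adversarial data stream model," in *PODS*, 2022.

[13] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[14] L. de Alfaro, *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

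[15] K. Chatterjee, M. Jurdziński, and T. A. Henzinger, "Quantitative stochastic parity games," in *SODA*, 2004.

[16] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, vol. 8, 1979.

[17] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[18] U. Zwick and M. Paterson, "The complexity of mean payoff games on graphs," *Theor. Comput. Sci.*, vol. 158, 1996.

[19] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

## Appendix: Missing Proofs from Section IV

*Proof of Lemma 9.* (1) Let $\psi(v)$ be the least cost of a finite, possibly empty, path in $D$ from $v$. It has the stated range and satisfies the inequalities. The matrix $P_D(z)$ is similar to the matrix with entries $\lambda(u,v)z^{c(u,v)+\psi(v)-\psi(u)}$. This matrix is substochastic, so $\rho(D)=0$.

The mean-payoff of $D$ is the stationary average of the exponents $c(u,v)+\psi(v)-\psi(u)$. It is positive iff one of them is. If none is positive, then the matrix is stochastic and $r_D\equiv1$.

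(2) The function $\Lambda(\theta)=\ln r_D(e^{-\theta})$ is analytic and convex, $\Lambda(0)=0$, and $-\Lambda'(0)$ is the mean-payoff of $D$ [19, Ch. XI]. A negative cycle forces $\Lambda(\theta)\to\infty$ as $\theta\to\infty$. If $D$ is positive, then $\Lambda$ has a unique positive zero, is negative before it, and is positive after it. Otherwise $\Lambda>0$ on $(0,\infty)$, since it is non-negative there and cannot vanish on an interval. All claims follow.

(3) Let $h>0$ be a Perron eigenvector of $P_D(z)$. Then $z^{S_t}h(q_t)$ is a non-negative supermartingale. The maximal inequality bounds the probability of losing $y$ by $z^y\max h/\min h$. ∎

*Proof of Lemma 10.* If $h$ exists, then $h\le P_D(z)h$ holds on every chain $D\subseteq C$, so $r_D(z)\ge1$.

For the converse, define an operator $F$ on non-negative vectors, using the edges of $C$:
$$(Fh)(u)=\begin{cases}\min_vz^{c(u,v)}h(v)&\text{if }u\in V_C,\\[2pt]\sum_v\lambda(u,v)z^{c(u,v)}h(v)&\text{if }u\in V_P.\end{cases}$$
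It is monotone, homogeneous and superadditive. Let $h\ge0$ be a solution of $h\le Fh$ with maximal support, and suppose that its zero set $U$ is non-empty.

We have $Fh=0$ on $U$, as otherwise we could raise $h$ at a state of $U$. So every probabilistic state of $U$ has all its successors in $U$, and every controlled state of $U$ has an edge of $C$ into $U$. Let $F_U$ be the operator defined by the edges of $C$ within $U$.

For $\delta>0$, Brouwer's theorem gives a probability vector $x$ on $U$ and a number $\mu$ with $F_Ux+\delta\mathbf 1=\mu x$. This vector is strictly positive. Choose a minimising edge at every controlled state of $U$, and let $D$ be a bottom component of the resulting graph. Then $D$ is a chain, and $P_D(z)x\le\mu x$ on $D$. So $\mu\ge r_D(z)\ge1$, and thus $x\le F_Ux+\delta\mathbf 1$.

Letting $\delta\to0$ along a convergent subsequence gives a probability vector $x$ on $U$ with $x\le F_Ux$. For small $\varepsilon>0$, the vector $h+\varepsilon x$ is again a solution, because every edge that leaves $U$ ends in a state where $h$ is positive. It has larger support than $h$, a contradiction. ∎
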